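# Evaluation Complexity of High-Order Stationarity in Piecewise-Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize, over a convex compact set, a continuous function that agrees at each point with one of $m$ smooth pieces. The rule that selects the piece is unknown. Martínez proved convergence to a weak first-order condition for this problem. For pieces of class $C^q$, we give a deterministic method that finds approximate stationary points of order $q$ in finitely many iterations, and an outer scheme whose limit points are stationary of order $q$. Suppose that the pieces have bounded gradients and bounded, Lipschitz Hessians, and that the feasible set is given by $\ell$ convex quadratic constraints with a Slater point. Then second-order stationarity with tolerance $\varepsilon$, on a ball of radius proportional to $\varepsilon$, takes $O(\varepsilon^{-3-2(m+\ell)})$ evaluations, with no explicit dependence on the dimension $n$. In a dimension-free bound the exponent must grow linearly with $m$. At order three no such bound exists: five polynomial pieces with bounded derivatives on the unit ball force $e^{n/100}$ evaluations at a fixed tolerance, for large $n$, even for randomized methods. The bounds count evaluations, not arithmetic operations.

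## 1 Introduction

A Piecewise-Smooth function is a continuous function $f$ whose value at each point is the value of one of finitely many smooth functions $f_1,\ldots,f_m$, called its pieces. We study methods that can evaluate $f$, the pieces and the derivatives of the pieces, but have no formula for the selection.

This is the setting of the general convergence theory in Martínez's paper on Generalized Order-Value Optimization [16]. For $C^1$ pieces and a convex compact feasible set, Theorem 4.3 of [16] shows that no feasible direction at a limit point is a descent direction for all the active pieces. This condition is weak: the maximizer of $\min\{x,-x\}$ satisfies it. A stronger condition is stated in [16], but is not attained by the general algorithms given there.

Later work has improved either the optimality condition or the complexity analysis. First-order complexity bounds are known for Order-Value and Low Order-Value problems [2, 20], and for Goldstein stationarity of Lipschitz functions [15, 21]. Greenstein and Hallak [11] use random directions to obtain directionally stationary limit points almost surely. In [12] they give finite-time first-order guarantees for a smooth function minus a convex one. Audet, Bouchet and Bourdin [4] obtain local minimizers in the limit, by making the trial points dense in a ball. Covering a ball to a given accuracy takes a number of points exponential in the dimension. The closest complexity results of higher order are those of Cartis, Gould and Toint for smooth and composite problems [8, 9], and those of Jin, Wang and Chen for a multicomposite problem [14]. In these works the nonsmooth structure is given explicitly and is used in the subproblems.

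We determine for which orders an unknown selection can be handled at a cost independent of the dimension. Say that $x$ is $(\varepsilon,r)$-stationary of order $q$ if no feasible point within distance $r$ improves $f(x)$ by more than $\varepsilon r^q$. We prove the following.

1. For $C^q$ pieces and any convex compact feasible set, a deterministic method has only limit points that are stationary of order $q$ (Theorem 4.2). For $q=1$ the hypotheses are those of [16, Theorem 4.3], and the conclusion is strictly stronger. For $q=2$ and almost every linear perturbation of $f$, all limit points are strict local minimizers (Theorem 4.3).
2. For $q=2$, Lipschitz Hessians and $\ell$ convex quadratic constraints with a Slater point, we find an $(\varepsilon,r)$-stationary point, with $r$ proportional to $\varepsilon$, using $O(\varepsilon^{-3})$ evaluations of the derivatives and $O(\varepsilon^{-3-2(m+\ell)})$ evaluations of $f$. The constants depend on $m$, $\ell$ and bounds on the data, but not on $n$ (Corollary 5.1).
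3. On the unit ball, with $m\geq7$ fixed, order two requires at least a constant times $\min\{n,\varepsilon^{-1/2}\}^{\lfloor (m-5)/2\rfloor}$ evaluations, up to an additive constant. Each order $q\geq3$ requires $e^{n/100}$ evaluations for large $n$, already with five pieces and a small fixed $\varepsilon$ (Theorem 6.1).

The last two items are the main results. Conclusions about limit points alone can also be reached by dense sampling, as in [4]. The lower bound at order three contrasts with the smooth unconstrained case, where approximate third-order points can be found in polynomial time [3].

Section 2 fixes the problem and Section 3 the optimality conditions. Section 4 contains the algorithms and their convergence theory. Upper bounds on the number of evaluations are proved in Section 5 and lower bounds in Section 6. Section 7 lists some open questions.

## 2 Definitions and examples

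Let $\Omega\subset\mathbb R^n$ be convex and compact, with more than one point. Let $I=\{1,\ldots,m\}$, let $q\geq1$ be an integer, and let the functions $f_i$, $i\in I$, be of class $C^q$ on an open set containing $\Omega$. We assume that $f:\Omega\to\mathbb R$ is continuous and that $f(x)\in\{f_i(x)\mid i\in I\}$ for all $x\in\Omega$. The problem is
$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega. \tag{1}$$

We use the Euclidean norm and the operator norms it induces, and write $B(x,r)=\{y\in\Omega\mid\|y-x\|\leq r\}$. The set $\Omega$ is known. An *evaluation of $f$* returns $f(x)$. A *model evaluation* returns the Taylor polynomials $T_i(x,\cdot)$ of degree $q$ of all the pieces at $x$. Define
$$\omega(r)=\sup\left\{\frac{|f_i(y)-T_i(x,y)|}{\|y-x\|^q}\ \Big|\ i\in I,\ x,y\in\Omega,\ 0<\|y-x\|\leq r\right\}.$$
By Taylor's theorem and compactness, $\omega$ is finite and nondecreasing, and $\omega(r)\to0$ as $r\to0$. If the $q$-th derivatives of the pieces are $L$-Lipschitz on $\Omega$, then
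$$\omega(r)\leq Lr/(q+1)!. \tag{2}$$

### 2.1 Examples

1. **Max–min functions.** The Order-Value function, which takes the $p$-th smallest of $f_1(x),\ldots,f_m(x)$, is a maximum of minima of its pieces. When such a formula is known, substituting the Taylor polynomials into it gives a model of $f$. Our lower bounds do not concern this situation.

2. **Selections with no such formula.** The function $x|x|$ has pieces $x^2$ and $-x^2$. Every max–min expression in these pieces is even, so none represents $x|x|$, even near the origin.

3. **Independent choices.** Let $h$ be a polynomial. On each connected component of $\{h<0\}$ choose either $h$ or $0$, and choose $0$ elsewhere. Every such function is continuous and has the same two pieces. An evaluation in one component gives no information about the others.

The third example suggests that the cost of (1) is governed by numbers of connected components. Both our upper and our lower bounds take this form.

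## 3 Optimality conditions

We say that $x\in\Omega$ is *stationary of order $q$* if
$$\liminf_{y\to x,\ y\in\Omega\setminus\{x\}}\frac{f(y)-f(x)}{\|y-x\|^q}\geq0. \tag{3}$$
Given $\varepsilon,r>0$, we say that $x$ is *$(\varepsilon,r)$-stationary of order $q$* if
$$f(y)\geq f(x)-\varepsilon r^q\quad\text{for all } y\in B(x,r). \tag{4}$$
Every local minimizer satisfies (3). Condition (4) is modeled on the measures of [8, 9], with $f$ in place of its Taylor model.

Following [16], let $C(x)=\{i\mid f_i(x)=f(x)\}$. Let $C_-(x)$ be the set of indices $i$ such that $f_i=f$ along some sequence in $\Omega\setminus\{x\}$ that converges to $x$. By continuity, $C_-(x)\subseteq C(x)$. The next theorem compares (3) with the conditions of [16].

**Theorem 3.1** *Let $x$ be stationary of some order $q\geq1$, and let $d\neq0$ satisfy $x+d\in\Omega$. Then $\nabla f_i(x)^Td\geq0$ for some $i\in C_-(x)$.*

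*Proof.* Since $I$ is finite, there are $i\in I$ and $t_k\downarrow0$ with $f(x+t_kd)=f_i(x+t_kd)$ for all $k$. Thus $i\in C_-(x)$ and $f_i(x)=f(x)$. By (3),
$$\nabla f_i(x)^Td=\lim_k\,[f(x+t_kd)-f(x)]/t_k\geq0.\qquad\square$$

Hence (3) implies both optimality conditions of [16, Theorem 3.1], including the stronger one. The converse fails for $\min\{x,-x\}$ at the origin.

## 4 Basic algorithms

Our algorithms evaluate $f$ on a finite set determined by $f(x)$ and the Taylor polynomials at $x$. Given $x\in\Omega$ and $\varepsilon,r>0$, put
$$\tau=\varepsilon r^q,\qquad \eta=\frac{\tau}{6m},\qquad c_\nu=f(x)-\tau+(3\nu-1)\eta\quad(\nu=1,\ldots,m).$$
For each nonempty $S\subseteq I$, define
$$W_S=\{y\in B(x,r)\mid T_i(x,y)\leq c_{\#S}\ \text{ for all } i\in S\}.$$
A point $y\in W_S$ is *deep* if $T_i(x,y)\leq c_{\#S}-\eta$ for all $i\in S$. A connected component of $W_S$ is *deep* if it contains a deep point. A *test set* $Y(x,\varepsilon,r)$ consists of one arbitrary point from each deep component of each $W_S$.

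Test sets are finite. By uniform continuity there is $\delta>0$ such that, for every deep point $y$, the convex set $B(x,r)\cap B(y,\delta)$ lies in $W_S$. Deep points of different components are therefore more than $\delta$ apart, and $B(x,r)$ is compact.

The following lemma shows that a test set detects every substantial decrease, whatever the selection is. The idea of keeping track of the pieces that lie below $f$ comes from the max–min representation of piecewise linear functions [6, 19]. The increasing levels $c_\nu$ absorb the Taylor errors.

**Lemma 4.1** *Assume that $6m\omega(r)\leq\varepsilon$ and that $x$ is not $(\varepsilon,r)$-stationary of order $q$. Then some $y\in Y(x,\varepsilon,r)$ satisfies $f(y)\leq f(x)-\varepsilon r^q/2$.*

*Proof.* Write $T_i=T_i(x,\cdot)$. On $B(x,r)$ we have $|f_i-T_i|\leq\eta$. Call a pair $(S,y)$ *admissible* if $y$ is a deep point of $W_S$ and $f(y)\leq c_{\#S}+\eta$.

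There is $y^0\in B(x,r)$ with $f(y^0)<f(x)-\tau$. If $i\in C(y^0)$, then $T_i(y^0)\leq f(x)-\tau+\eta=c_1-\eta$. So $(\{i\},y^0)$ is admissible.

Choose an admissible pair $(S,y)$ with $\nu=\#S$ maximal. Let $K$ be the component of $W_S$ that contains $y$. It is deep. The set
$$E=\{z\in K\mid f(z)\leq c_\nu+\eta\}$$
is nonempty and closed in $K$. We show that it is also open in $K$.

Let $z\in E$ and $j\notin S$. If $T_j(z)\leq c_\nu+2\eta=c_{\nu+1}-\eta$, then $(S\cup\{j\},z)$ is admissible, contrary to maximality. Therefore
$$f_j(z)\geq T_j(z)-\eta>c_\nu+\eta\geq f(z).$$
By continuity, $f_j>f$ near $z$ for all $j\notin S$. So, at every $z'\in K$ near $z$, there is $i\in S$ with
$$f(z')=f_i(z')\leq T_i(z')+\eta\leq c_\nu+\eta.$$
Thus $E$ is open in $K$, and $E=K$ by connectedness. The test point taken from $K$ has value at most $c_\nu+\eta=f(x)-\tau+3\nu\eta\leq f(x)-\tau/2$. □

**Algorithm 4.1**

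Let $P$ be a finite nonempty set of pairs $(\varepsilon,r)$ of positive numbers, and let $x^0\in\Omega$. Set $k\leftarrow0$.

**Step 1.** Make a model evaluation at $x^k$ and form $Y(x^k,\varepsilon,r)$ for each $(\varepsilon,r)\in P$.

**Step 2.** If there are $(\varepsilon,r)\in P$ and $y\in Y(x^k,\varepsilon,r)$ such that
$$f(y)\leq f(x^k)-\varepsilon r^q/2,$$
set $x^{k+1}=y$, $k\leftarrow k+1$, and return to Step 1. Otherwise, stop and return $x^k$.

**Theorem 4.1** *Let $\Delta=f(x^0)-\min_\Omega f$. Algorithm 4.1 makes at most*
$$1+2\Delta\big/\min\{\varepsilon r^q\mid(\varepsilon,r)\in P\}$$
*model evaluations. Its output is $(\varepsilon,r)$-stationary of order $q$ for every $(\varepsilon,r)\in P$ with $6m\omega(r)\leq\varepsilon$.*

*Proof.* Every iteration except the last decreases $f$ by at least half the displayed minimum. At the last iteration, apply Lemma 4.1. □

The next algorithm needs no knowledge of $\omega$.

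**Algorithm 4.2**

Let $x^0\in\Omega$. Set $k\leftarrow1$.

**Step 1.** Let $x^k$ be the output of Algorithm 4.1, started at $x^{k-1}$, with
$$P=\{(2^a,2^b)\mid a,b\in\{-k,\ldots,k\}\}.$$

**Step 2.** Set $k\leftarrow k+1$ and return to Step 1.

**Theorem 4.2** *Every limit point $x^*$ of a sequence generated by Algorithm 4.2 satisfies*
$$f(y)\geq f(x^*)-12m\,\omega(2\|y-x^*\|)\,(2\|y-x^*\|)^q\quad\text{for all } y\in\Omega\setminus\{x^*\}. \tag{5}$$
*In particular, $x^*$ is stationary of order $q$.*

*Proof.* Let $t=\|y-x^*\|>0$. Choose a power of two $r$ with $t<r\leq2t$, and any power of two $\varepsilon\geq6m\omega(r)$. Along a subsequence converging to $x^*$, eventually $(\varepsilon,r)\in P$ and $y\in B(x^k,r)$. Theorem 4.1 gives $f(y)\geq f(x^k)-\varepsilon r^q$, and hence $f(y)\geq f(x^*)-\varepsilon r^q$. The infimum of the allowed values of $\varepsilon$ is at most $12m\omega(r)$. This proves (5). □

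We now show that order two is generically sufficient for local minimality. Results of this kind for semialgebraic problems appear in [10]. Our proof uses Minty's parametrization [18] and the area formula.

**Theorem 4.3** *Let $q=2$. For almost every $v\in\mathbb R^n$, every limit point of Algorithm 4.2 applied to $f(x)-v^Tx$ is a strict local minimizer of that function on $\Omega$, with quadratic growth.*

*Proof.* The linear term does not change $\omega$. Choose a continuous nondecreasing function $\rho$ with $\rho(0)=0$ and $\rho(t)\geq48m\omega(2t)$. Let $A$ be the closed set of pairs $(x,v)\in\Omega\times\mathbb R^n$ such that
$$f(y)\geq f(x)+v^T(y-x)-\rho(\|y-x\|)\|y-x\|^2\quad\text{for all }y\in\Omega. \tag{6}$$
By (5), $(x,v)\in A$ for every limit point $x$ associated with $v$.

Cover $\Omega$ by finitely many closed sets of diameter at most $t_0$, where $\rho(t_0)\leq1/8$. It suffices to treat the part $A'$ of $A$ in which $x$ belongs to one of these sets. For $(x,v),(x',v')\in A'$, adding two instances of (6) gives $(v-v')^T(x-x')\geq-\|x-x'\|^2/4$. Hence
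$$\|(x+v)-(x'+v')\|^2\geq\|x-x'\|^2/2+\|v-v'\|^2. \tag{7}$$
So the set $D=\{x+v\mid(x,v)\in A'\}$ is closed, and $v=V(x+v)$ on $A'$ for a Lipschitz map $V$. Extend $V$ to a Lipschitz map on $\mathbb R^n$.

Let $N$ be the set of $z\in D$ such that $z$ is not a density point of $D$, or the derivative $V'(z)$ does not exist, or $V'(z)$ is singular. By the theorems of Lebesgue and Rademacher and the area formula, $V(N)$ has measure zero.

Take $(x,v)\in A'$ with $v\notin V(N)$, and put $z=x+v$. Fix $\theta>0$ with $\sqrt2\,\theta\|V'(z)^{-1}\|\leq1/2$. Let $y=x+h\in\Omega$ with $h\to0$. Since $z$ is a density point, there is $(x',v')\in A'$ with
$$x'+v'=z+\theta V'(z)^{-1}h+o(\|h\|).$$
Then $v'-v=\theta h+o(\|h\|)$. By (7), $\|x'-x\|\leq\|h\|/2+o(\|h\|)$. Apply (6) at $(x',v')$ to the point $y$, and at $(x,v)$ to the point $x'$. Adding the two inequalities,
$$f(y)-f(x)-v^Th\geq(v'-v)^T(y-x')-o(\|h\|^2)\geq\frac\theta2\|h\|^2-o(\|h\|^2).\qquad\square$$

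**Remarks.** Forming a test set is a subproblem that requires no further evaluations. For $q=1$ it consists of convex feasibility problems. For $q\geq2$ and semialgebraic $\Omega$ it can be solved by the methods of [7].

The results of this section remain valid for any finite subset of $B(x,r)$ that meets all the deep components. For $q=2$, quadratic constraints, and fixed numbers of pieces and constraints, the sampling algorithm of [13] computes such a set in exact algebraic form with polynomially many arithmetic operations in $n$. That set may be larger than the test sets counted below.

## 5 Upper bounds on the number of evaluations

It remains to count the deep components. We use the following hypothesis when $q\geq2$.

**Assumption A.** We have $\Omega=\{y\mid g_j(y)\leq0,\ j=1,\ldots,\ell\}$, where the $g_j$ are convex polynomials of degree at most two. There is $\bar x$ with $g_j(\bar x)\leq-1$ for all $j$. The number $\kappa\geq1$ bounds the diameter of $\Omega$ and the norms of the gradients and Hessians of all $f_i$ and $g_j$ on $\Omega$.

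For the unit ball one can take $\ell=1$ and $g_1(y)=\|y\|^2-1$.

We begin with an auxiliary lemma on quadratic inequalities. Its proof follows Agrachev's method, which combines the inequalities with multipliers and uses Alexander duality; see [1]. We discretize the multipliers. Homology is taken with rational coefficients.

**Lemma 5.1** *Let $w(z)=1+\|z\|^2$ and $0<\theta\leq1$. Let $p_1,\ldots,p_s$ be polynomials of degree at most two on $\mathbb R^n$ with $|p_i|\leq w$. Put*
$$Z=\{z\mid p_i(z)\leq0\ \ \forall i\},\qquad Z'=\{z\mid p_i(z)\leq-\theta w(z)\ \ \forall i\}.$$
*If $Z$ is compact, at most $2s(5s^2/\theta)^{s-1}$ of its components meet $Z'$.*

*Proof.* Let $N=\lceil s^2/\theta\rceil$ and divide $[0,1]^s$ into cubes of side $1/N$. The set $\Lambda=\{\lambda\in[0,1]^s\mid\max_i\lambda_i=1\}$ becomes a cubical complex. Its closed cells have dimension at most $s-1$, and their number is at most
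$$s(2N+1)^{s-1}\leq s(5s^2/\theta)^{s-1}.$$

Write $p_\lambda=\sum_i\lambda_ip_i$. If $\lambda,\lambda'$ lie in one cell, then $|p_\lambda-p_{\lambda'}|\leq(s/N)w$. For a cell $\sigma$ with center $\lambda_\sigma$, define
$$Q_\sigma=p_{\lambda_\sigma}+(s-\dim\sigma)\frac sN\,w,\qquad U_\sigma=\{z\mid Q_\sigma(z)>0\}.$$
These definitions have three consequences:

(i) $Q_\sigma\geq p_\lambda$ for all $\lambda\in\sigma$.

(ii) $U_\sigma\subseteq U_{\sigma'}$ whenever $\sigma'$ is a face of $\sigma$.

(iii) $U_\sigma\cap Z'=\emptyset$, because $p_{\lambda_\sigma}\leq-\theta w$ on $Z'$ and $s^2/N\leq\theta$.

Let $E=\bigcup_\sigma\sigma\times U_\sigma$. For $z\notin Z$, put $\lambda_i(z)=\max\{p_i(z),0\}/\max_jp_j(z)$. The map $\lambda(\cdot)$ is continuous, takes values in $\Lambda$, and satisfies $p_{\lambda(z)}(z)>0$. By (i) and (iii), the inclusion of $\mathbb R^n\setminus Z$ in $\mathbb R^n\setminus Z'$ factors as
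$$\mathbb R^n\setminus Z\longrightarrow E\longrightarrow\mathbb R^n\setminus Z',\qquad z\mapsto(\lambda(z),z)\mapsto z.$$
By Alexander duality, the map that this inclusion induces on $\tilde H_{n-1}$ corresponds to the restriction $H^0(Z)\to H^0(Z')$. The rank of the restriction is the number of components of $Z$ that meet $Z'$. This number is therefore at most the sum of the Betti numbers of $E$.

The Betti numbers of each $U_\sigma$ sum to at most two. Indeed, after an affine change of variables, $Q_\sigma$ has one of the forms $\|u\|^2-\|v\|^2+t$, with $t$ a coordinate, or $\|u\|^2-\|v\|^2+c$, with $c$ a constant. In the first case $U_\sigma$ is contractible. In the second, shrinking $v$ to zero shows that it is empty, contractible, or homotopy equivalent to a sphere.

Now build $E$ by adding the sets $\sigma\times U_\sigma$ in order of increasing $\dim\sigma$. Let $E_-$ and $E_+$ be the unions before and after one addition. By (ii), $\partial\sigma\times U_\sigma\subseteq E_-$. Radial projection in $\sigma$ is then a deformation retraction of $E_+\setminus(\{\lambda_\sigma\}\times U_\sigma)$ onto $E_-$. The product of the relative interior of $\sigma$ with $U_\sigma$ is open in $E_+$, so excision gives
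$$H_j(E_+,E_-)\cong H_{j-\dim\sigma}(U_\sigma).$$
By the exact sequence of the pair, each cell raises the sum of the Betti numbers by at most two. □

**Theorem 5.1** *Let $Y=Y(x,\varepsilon,r)$ be a test set.*

*(a) If $q=1$, then $\#Y<2^m$.*

*(b) If $q=2$, Assumption A holds, $\varepsilon,r\leq1$ and $s=m+\ell+1$, then*
$$\#Y\leq\left(\frac{(30s\kappa)^3}{\varepsilon r}\right)^{m+\ell}.$$

*(c) If $q\geq2$ and Assumption A holds, then $\#Y\leq2^mq(2q-1)^{n+m+\ell}$.*

*Proof.* There are fewer than $2^m$ sets $W_S$. For $q=1$ they are convex, which proves (a).

For (c), note that $W_S$ is defined by at most $m+\ell+1$ inequalities of degree at most $q$. Adding squared slack variables, we see that it is the projection of a real algebraic set in at most $n+m+\ell+1$ variables. A set defined in $\mathbb R^k$ by equations of degree at most $q$ has at most $q(2q-1)^{k-1}$ components [17]. This proves (c).

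For (b), fix $S$ with $W_S\neq\emptyset$ and substitute $y=x+rz$. Let $\varphi$ be one of the polynomials $T_i(x,\cdot)-c_{\#S}$, $i\in S$, or $g_j$. For all $z\in\mathbb R^n$,
$$|\varphi(x+rz)-\varphi(x)|\leq\kappa r(\|z\|+\|z\|^2/2).$$
Since $W_S\neq\emptyset$, we have $\varphi(x)\leq2\kappa r$. If $\varphi(x)<-2\kappa r$, then $\varphi$ is negative for $\|z\|\leq1$, and we discard it. Each remaining polynomial $\varphi(x+rz)/(3\kappa r)$ is bounded in absolute value by $w(z)$, and so is $\|z\|^2-1$. Thus $W_S$ corresponds to a set $Z$ as in Lemma 5.1. We repeat inequalities, if necessary, to have exactly $s$ of them.

We claim that every deep component meets $Z'$ when
$$\theta=\frac{\eta}{96\kappa^3r}=\frac{\varepsilon r}{576\,m\kappa^3}.$$
Let $x'=x+\frac r{2\kappa}(\bar x-x)$. Then $\|x'-x\|\leq r/2$ and, by convexity, $g_j(x')\leq-r/(2\kappa)$. So the normalized constraints that define $B(x,r)$ are all at most $-1/(6\kappa^2)$ at $x'$.

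Given a deep point $y$, set
$$\alpha=\eta/(8\kappa r)\leq1,\qquad y'=(1-\alpha)y+\alpha x'.$$
On $B(x,r)$ the gradient of $T_i(x,\cdot)$ has norm at most $2\kappa$. Hence $T_i(x,\cdot)$ varies by at most $4\kappa r\alpha=\eta/2$ on the segment $[y,y']$, and this segment lies in $W_S$. At $y'$, the normalized polynomials coming from the pieces are at most $-\eta/(6\kappa r)$. By convexity, the others are at most $-\alpha/(6\kappa^2)$. Both numbers are at most $-2\theta$, and $w\leq2$ on the unit ball. This proves the claim.

Lemma 5.1 now gives
$$\#Y\leq2^m\cdot2s\left(\frac{2880\,s^3\kappa^3}{\varepsilon r}\right)^{s-1}.$$
Since $2^m\cdot2s\leq8^{s-1}$ and $8\cdot2880\leq30^3$, part (b) follows. □

**Corollary 5.1** *Let $q=2$ and let Assumption A hold. Suppose that the Hessians of the pieces are $L$-Lipschitz on $\Omega$, with $L\geq1$. Let $0<\varepsilon\leq1$ and $r=\varepsilon/(mL)$. Then Algorithm 4.1 with $P=\{(\varepsilon,r)\}$ returns an $(\varepsilon,r)$-stationary point of order two. It uses at most*
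$$M_\varepsilon=1+2m^2L^2\Delta\,\varepsilon^{-3}$$
*model evaluations, and at most*
$$1+M_\varepsilon\Big(mL\,[30(m+\ell+1)\kappa]^3\,\varepsilon^{-2}\Big)^{m+\ell}$$
*evaluations of $f$.*

*Proof.* By (2), $6m\omega(r)\leq\varepsilon$. Apply Theorems 4.1 and 5.1(b). □

**Remark.** For any $q$, if the $q$-th derivatives are $L$-Lipschitz, we may take $r=(q+1)!\,\varepsilon/(6mL)$. The number of model evaluations is then $O(\varepsilon^{-(q+1)})$ for fixed $m$. This is the power of $\varepsilon$ obtained in [8] for smooth problems with models of degree $q$.

## 6 Lower bounds

Let $\mathcal F(n,m,q)$ be the class of problems (1) in which $\Omega$ is the unit ball and the $m$ pieces are polynomials of degree at most $q$, whose derivatives of orders $0,\ldots,q$ have norm at most one on $\Omega$. For $q\geq2$, these problems satisfy $\omega\equiv0$, $\Delta\leq2$, and Assumption A with $\ell=1$ and $\kappa=2$.

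In this section a method may be adaptive and randomized, and it is given the pieces in advance. We say that it *solves* the class if, on every member, it returns an $(\varepsilon,r)$-stationary point of order $q$ with probability at least $1/2$. Its *cost* is its worst-case number of evaluations of $f$.

The following lemma converts connected components into cost, by hiding the solution in one of many disjoint cones.

**Lemma 6.1** *For each $q\geq2$ there is $\beta_q>0$ with the following property. Let $h_1,\ldots,h_k$ be polynomials of degree at most $q$ on $\mathbb R^{n-1}$, with $|h_i|\leq1$ on the unit ball. Put $h=\max_ih_i$ and let $0<\gamma\leq1$. Suppose that $\{h<0\}$ is contained in the unit ball, and that $M$ of its components contain points where $h\leq-2\gamma$. If $m\geq k+3$, $0<\varepsilon\leq\beta_q\gamma$ and $0<r\leq1$, then every method that solves $\mathcal F(n,m,q)$ has cost at least $M/2-1$.*

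*Proof.* Denote these components by $V_1,\ldots,V_M$, and choose $w^a\in V_a$ with $h(w^a)\leq-2\gamma$. Write $x=(t,u)\in\mathbb R\times\mathbb R^{n-1}$. The open cones $\Gamma_a=\{(t,tw)\mid t>0,\ w\in V_a\}$ are disjoint. Define
$$F_0(x)=\gamma\max\{|t|^q,\ \|u\|^2-t^2\},$$
$$F_a(x)=\begin{cases}t^q\max\{-\gamma,\ \gamma+h(u/t)\}&\text{if }x\in\Gamma_a,\\ F_0(x)&\text{otherwise.}\end{cases}$$
At a boundary point of $\Gamma_a$ with $t>0$ we have $h(u/t)=0$ and $\|u\|\leq t$, so both expressions equal $\gamma t^q$. Both tend to zero at the origin. Hence $F_a$ is continuous. All these functions have the same $k+3$ polynomial pieces:
$$\pm\gamma t^q,\qquad\gamma(\|u\|^2-t^2),\qquad\gamma t^q+t^qh_i(u/t)\quad(i=1,\ldots,k).$$

Restricting $h_i$ to lines through the origin shows that its homogeneous parts are bounded on the unit ball by a constant depending only on $q$. By polarization, the pieces and their derivatives are bounded on $\Omega$ by a constant $A_q$ depending only on $q$. Thus $F_a/A_q$ belongs to $\mathcal F(n,m,q)$, after repeating pieces if necessary.

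We claim that for each $x\in\Omega\setminus\Gamma_a$ there is $y\in B(x,r)$ with
$$F_a(y)\leq F_a(x)-\gamma(r/4)^q. \tag{8}$$
First, $F_0(x)\geq\gamma(\|x\|/2)^q$ on $\Omega$. This is clear if $|t|\geq\|x\|/2$, and otherwise $\|u\|^2-t^2\geq\|x\|^2/2$. Also, $F_0(\alpha x)\leq\alpha F_0(x)$ for $\alpha\in[0,1]$.

If $\|x\|\geq r/2$, take $y=(1-r/(2\|x\|))x$, which is not in $\Gamma_a$. The decrease is at least
$$\frac r{2\|x\|}\,\gamma\left(\frac{\|x\|}2\right)^q\geq\gamma(r/4)^q.$$
If $\|x\|<r/2$, take $y=(r/4)(1,w^a)$. Then $\|y\|<r/2$ and $F_a(y)=-\gamma(r/4)^q$, while $F_a(x)\geq0$. This proves (8).

Set $\beta_q=4^{-q}/(2A_q)$. By (8), all $(\varepsilon,r)$-stationary points of $F_a/A_q$ lie in $\Gamma_a$.

Consider a method of cost $N$. Fix its random choices and run it on $F_0/A_q$. Its evaluation points and its output meet at most $N+1$ of the cones. For every other index $a$, the run on $F_a/A_q$ is identical and fails. Averaging over the random choices and over $a$ gives $1/2\leq(N+1)/M$. □

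For order three we need a cubic with exponentially many deep components. We obtain it from a theorem of Auffinger, Ben Arous and Černý [5, Theorem 2.5], which we state for cubics. Let
$$H(w)=d^{-1/2}\sum_{i,j,k=1}^dJ_{ijk}w_iw_jw_k,$$
where the $J_{ijk}$ are independent standard normal variables. Almost surely, $H$ is a Morse function on the unit sphere of $\mathbb R^d$. Let $\mathrm{Crt}_k(u)$ be the number of its critical points of index $k$ with value less than $u$. For fixed $k$ and $u\leq u_*=-\sqrt{8/3}$,
$$\lim_{d\to\infty}\frac{\log\mathbb E\,\mathrm{Crt}_k(u)}d=\Theta_k(u):=\frac{\log2}2-\frac{u^2}8-\frac{3(k+1)}4\int_u^{u_*}\sqrt{z^2-8/3}\,dz. \tag{9}$$

**Lemma 6.2** *There are constants $u_2<u_0<u_1<0$ with the following property. For all large $d$, some cubic form $H$ on $\mathbb R^d$ satisfies $|H|\leq|u_2|$ on the unit sphere, and at least $e^{0.011d}$ components of $\{w\mid\|w\|=1,\ H(w)<u_1\}$ contain points with $H<u_0$.*

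*Proof.* We have $\Theta_0(u_*)=\frac12\log2-\frac13>0.013$, and $\Theta_1(u)<\Theta_0(u)$ for $u<u_*$. By continuity, we can choose $u_2<u_0<u_1<u_*$ with
$$\Theta_0(u_0)>\max\{0.012,\ \Theta_1(u_1)\},\qquad\Theta_0(u_2)<-1.$$
Let $X=\mathrm{Crt}_0(u_0)-\mathrm{Crt}_1(u_1)$. By (9), for large $d$,
$$\mathbb EX\geq e^{0.012d},\qquad\mathbb P(\min H<u_2)\leq\mathbb E\,\mathrm{Crt}_0(u_2)\leq e^{-d}.$$

Nondegenerate critical points give nonsingular solutions of the $d+1$ quadratic equations $\nabla H(w)=\lambda w$, $\|w\|^2=1$. By Bézout's theorem, $X\leq2^{d+1}$ almost surely. So the event $\{\min H<u_2\}$ contributes at most one to $\mathbb EX$ for large $d$. Consequently there is a Morse function $H$ with $\min H\geq u_2$ and $X\geq e^{0.011d}$. Since $H$ is odd, $|H|\leq|u_2|$.

By Morse theory, as the level rises, each local minimizer creates a component of the sublevel set. Components merge only at critical points of index one, and each such point causes at most one merger. The local minimizers below $u_0$ therefore lie in at least $X$ components at level $u_1$. □

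**Theorem 6.1**

*(a) For each $m\geq7$ there is $c>0$ such that, for all $n\geq2$ and $\varepsilon,r\in(0,1]$, every method that solves $\mathcal F(n,m,2)$ has cost at least*
$$c\,\min\{n,\varepsilon^{-1/2}\}^{\lfloor(m-5)/2\rfloor}-1.$$

*(b) For each $q\geq3$ there are $\varepsilon_q>0$ and $n_0$ such that, for all $m\geq5$, $n\geq n_0$, $\varepsilon\in(0,\varepsilon_q]$ and $r\in(0,1]$, every method that solves $\mathcal F(n,m,q)$ has cost at least $e^{n/100}$.*

*Proof of (a).* Let $p=\lfloor(m-5)/2\rfloor$. Let $b\geq1$ be an integer with $p(b+1)\leq n-1$, and put $a_j=j/b$ for $j=1,\ldots,b$. Split the $n-1$ variables into blocks $(z^l,t_l)\in\mathbb R^b\times\mathbb R$, $l=1,\ldots,p$, and a remainder $w'$. Consider the $2p+2$ quadratics
$$R_l=\|z^l\|^2-1,\qquad R'_l=\sum_ja_j(z^l_j)^2-t_l\qquad(l=1,\ldots,p),$$
$$R_0=-\sum_{l=1}^p(R_l+R'_l),\qquad G=\|w'\|^2+\sum_{l=1}^p\Big(\sum_ja_j^2(z^l_j)^2-t_l^2\Big).$$
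Let $\delta=1/(144p^2b^2)$, and let $V$ be the set where all of them are less than $\delta$.

On $V$ we have $|R_l|,|R'_l|\leq2p\delta\leq1/2$. Hence $1/2\leq\|z^l\|^2\leq3/2$ and $|t_l|\leq2$. Expanding the squares gives
$$\|w'\|^2+\sum_{l,j}(z^l_j)^2(a_j-t_l)^2=G+\sum_{l=1}^p(t_l^2R_l-2t_lR'_l)\leq17p^2\delta.$$
It follows that $V$ lies in the ball of radius $\sqrt{6p}$, and that
$$\min_j(a_j-t_l)^2\leq34p^2\delta<1/(4b^2).$$
So the number $a_j$ nearest to $t_l$ is unique, and it is constant on each component of $V$.

For each $(j_1,\ldots,j_p)$, take $w'=0$, $t_l=a_{j_l}$, and $z^l$ equal to the $j_l$-th coordinate vector. All the quadratics vanish at these $b^p$ points, and the points lie in different components of $V$.

Subtract $\delta$ from each quadratic, rescale the variables by $\sqrt{6p}$, and divide by a constant depending only on $p$. The hypotheses of Lemma 6.1 then hold with $k=2p+2$, $M=b^p$ and $\gamma=c_0/b^2$, where $c_0>0$ depends only on $p$. Take
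$$b=\lfloor c_1\min\{n,\varepsilon^{-1/2}\}\rfloor,\qquad c_1=\min\{1/(3p),\sqrt{\beta_2c_0}\}.$$
If $b\geq1$, then $p(b+1)\leq n-1$ and $\varepsilon\leq\beta_2\gamma$. Lemma 6.1 gives (a) with $c=(c_1/2)^p/2$. If $b=0$, the asserted bound is negative.

*Proof of (b).* Take $H$ from Lemma 6.2 with $d=n-1$, and set
$$h_1(w)=\frac{H(w)-u_1}{2|u_2|},\qquad h_2(w)=\|w\|^2-1.$$
Both are bounded by one in absolute value on the unit ball. By homogeneity, $w\mapsto w/\|w\|$ maps $\{h_1<0,\ h_2<0\}$ continuously into the subset of the sphere where $H<u_1$.

Fix $\alpha\in(0,1)$ with $\alpha^3u_0<u_1$. From each of the components given by Lemma 6.2, choose a point $w^a$ with $H(w^a)<u_0$. The points $\alpha w^a$ lie in different components of $\{h_1<0,\ h_2<0\}$. At these points, $\max\{h_1,h_2\}\leq-2\gamma$ for an absolute constant $\gamma\in(0,1]$.

Apply Lemma 6.1 with $k=2$ and $\varepsilon_q=\beta_q\gamma$. The cost is at least $\frac12e^{0.011(n-1)}-1$, which exceeds $e^{n/100}$ for large $n$. □

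**Remarks.** For the class $\mathcal F(n,m,2)$ with $m\geq7$ and $r=\varepsilon/m$, Corollary 5.1 and Theorem 6.1(a) show that the best dimension-free bound is $\varepsilon^{-\Theta(m)}$ as $\varepsilon\to0$. For fixed $q\geq3$, $m\geq5$, $\varepsilon\leq\varepsilon_q$ and $r\leq1$, Theorems 4.1, 5.1(c) and 6.1(b) show that the optimal cost on $\mathcal F(n,m,q)$ is $2^{\Theta(n)}$.

The pieces in $\mathcal F(n,m,3)$ have $1$-Lipschitz Hessians, so Corollary 5.1 applies to them too. For $r\leq1/m$, we can therefore exclude a decrease larger than $mr^3$ within distance $r$ at a cost independent of $n$. For $m\geq5$, excluding a decrease larger than $\varepsilon_3r^3$ has exponential cost.

## 7 Conclusions

The first-order convergence theorem of [16] extends to every order of smoothness of the pieces, without knowledge of the selection rule. With a fixed number of pieces, bounded data, and a fixed number of convex quadratic constraints with a Slater point, second-order stationarity has a polynomial evaluation complexity that is independent of the dimension. Order two is the highest order for which this is possible. It is also enough to yield strict local minimizers in the limit, for almost every linear perturbation.

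Several questions remain. At order two, our upper and lower exponents are both linear in $m$, but their constants differ. The upper bound grows with the number of constraints, so it is not dimension-free for a box. Finally, the method is intended for problems with few pieces, and we have not studied its practical performance.

## References

[1] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proceedings of the London Mathematical Society* 105, pp. 622–660 (2012).

[2] G. Q. Álvarez and E. G. Birgin, A first-order regularized approach to the order-value optimization problem, *Optimization Methods and Software* (2025).

[3] A. Anandkumar and R. Ge, Efficient approaches for escaping higher order saddle points in non-convex optimization, *Conference on Learning Theory* (2016).

[4] C. Audet, P.-Y. Bouchet and L. Bourdin, Convergence towards a local minimum by direct search methods with a covering step, arXiv:2401.07097 (2024).

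[5] A. Auffinger, G. Ben Arous and J. Černý, Random matrices and complexity of spin glasses, *Communications on Pure and Applied Mathematics* 66, pp. 165–201 (2013).

[6] S. G. Bartels, L. Kuntz and S. Scholtes, Continuous selections of linear functions and nonsmooth critical point theory, *Nonlinear Analysis* 24, pp. 385–407 (1995).

[7] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[8] C. Cartis, N. I. M. Gould and Ph. L. Toint, Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints, arXiv:1811.01220 (2018).

[9] C. Cartis, N. I. M. Gould and Ph. L. Toint, Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions, arXiv:2001.10802 (2020).

[10] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26, pp. 513–534 (2016).

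[11] D. Greenstein and N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045 (2026).

[12] D. Greenstein and N. Hallak, Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization, arXiv:2611.07691 (2026).

[13] D. Grigoriev and D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Computational Complexity* 14, pp. 20–52 (2005).

[14] L. Jin, X. Wang and X. Chen, A sequential regularized piecewise affine algorithm for nonconvex nonsmooth multicomposite optimization in RNN training, arXiv:2609.18325 (2026).

[15] S. Kong and A. S. Lewis, The cost of nonconvexity in deterministic nonsmooth optimization, arXiv:2210.00652 (2022).

[16] J. M. Martínez, Generalized Order-Value Optimization, State University of Campinas, version of December 13, 2010.

[17] J. Milnor, On the Betti numbers of real varieties, *Proceedings of the American Mathematical Society* 15, pp. 275–280 (1964).

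[18] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29, pp. 341–346 (1962).

[19] S. Ovchinnikov, Max-min representation of piecewise linear functions, *Beiträge zur Algebra und Geometrie* 43, pp. 297–302 (2002).

[20] A. E. Schwertner and F. N. C. Sobral, A derivative-free trust-region approach for Low Order-Value Optimization problems, arXiv:2511.20783 (2025).

[21] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, *International Conference on Machine Learning* (2020).
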